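# Limits on the Global Admissibility of Volterra Series Based Actors for Single-Input Plants With Continuous Drift

Claude

*Autonomous unpublished manuscript*

***Abstract*—Policy iteration asks for policies that are admissible on the whole state space. We ask whether a Volterra actor that uses its higher-order kernels can have this property. The plants considered have one input, a controllable linear part, and a continuous nonlinearity that enters with the input and grows at most linearly in the state and sublinearly in the input. Admissibility is required from every initial content of the actor's memory. We prove that no second-order actor that is nonlinear along plant trajectories is admissible, whatever its memory length. The same holds at every order when the linear part and the kernels are rational or algebraic. In these cases some trajectory diverges doubly exponentially. For arbitrary real kernels we prove a weaker statement: from initial data of size $R$, the state can reach size $\exp\exp(R^c)$. Continuity is essential, since an arbitrarily small discontinuous drift can make a cubic actor admissible.**

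## I. Introduction

Guo, Si, Liu and Mei [1] proposed a truncated Volterra series as the actor in approximate dynamic programming. Their analysis follows the error bound approach of [2]. It starts from a policy admissible on $\mathbb R^n$, assumes a set of stabilizing kernels, and bounds each iterated value function by a multiple of the optimal one. In their simulation, learning turns a linear policy into one with nonzero second-order kernels. This raises a question: *once its higher-order kernels are switched on, can the actor still be admissible?*

Approximation results for Volterra series [3] and polynomial feedback [4] concern bounded sets and do not decide this. In continuous time the answer is yes, as $\dot x=u$, $u=-x-x^3$ shows. In discrete time, $x_{k+1}=u_k$ with a memoryless nonlinear polynomial actor clearly has divergent trajectories. With memory or several states, however, the largest terms can cancel. We give a cubic actor under which a dense set of states reaches the origin in finite time. No argument that produces an open set of divergent trajectories can therefore settle the question.

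The closest earlier work concerns recurrences that are exactly polynomial. The instability of polynomial autoregressions is folklore in time series analysis and is discussed by Chan and Tong [5]. Blanc and van Santen [6] compute degree growth by weighted leading parts, extending a result of Jonsson on shift-like automorphisms. Sibony [7] proved that the Green function of an algebraically stable map is nondegenerate. These methods need the whole closed loop to be algebraic, which excludes even a pendulum. The limits of feedback surveyed in [8] have a different cause, namely uncertainty in the plant.

This paper treats plants whose nonlinearity is merely continuous. Such a plant reacts to the state, so it might steer every trajectory into a cancellation. We show that it cannot, under the conditions stated in the abstract. The proof constructs one orbit of the actor's dominant part that never comes too close to a cancellation, and then shows that the true closed loop shadows it. For algebraic kernels the orbit is lifted from a finite field. This uses the quasi-fixed points of Borisov and Sapir [9], in the spirit of Amerik's construction of algebraic orbits [10]. Treating shadowing as a fixed point problem is standard [11], but our orbit need not be hyperbolic and the perturbation need not be Lipschitz.

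Section II states the problem. Section III constructs and shadows the orbit. Section IV proves the main theorems, Section V tests their hypotheses on examples, and Section VI lists what remains open.

## II. Problem Formulation

Consider the plant

$$x_{k+1}=Ax_k+B\big(u_k+g(x_k,u_k)\big)+\phi(x_k),\tag{1}$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R$, $g(0,0)=0$ and $\phi(0)=0$. The cost is $\sum_k (Q(x_k)+u_k^2)$, with $Q$ positive definite. A Volterra actor of order $d$ and memory length $M$ is

$$u_k=S(x_k,x_{k-1},\dots,x_{k-M}),\tag{2}$$

where $S$ is a polynomial of degree at most $d$ without constant term. Its coefficients are the *kernels*. The state of the closed loop is the *window* $(x_k,\dots,x_{k-M})$.

**Definition 1.** The actor is *admissible* if the zero window is Lyapunov stable and, from every initial window, the trajectory tends to zero with finite cost.

**Definition 2.** The actor is *nonlinear* if $S$ is not linear on the subspace of windows that the system $x_{k+1}=Ax_k+Bu_k$ can produce.

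If $M=0$, or if $n=1$ and $B\ne0$, this just says that some kernel of order at least two is nonzero. If $\phi=0$, an actor that is not nonlinear agrees with a first-order actor after $M$ steps on every trajectory.

**Remark 1.** Definition 1 covers all windows because on-line learning changes the kernels while the memory holds states produced by other inputs. The convention matters. For $x_{k+1}=u_k$, the actor $u_k=x_k^2-x_kx_{k-1}^2$ reaches zero in two steps whenever $x_{-1}=0$, yet Theorem 1 shows that it is not admissible.

## III. Divergent Orbits of Perturbed Volterra Recurrences

### A. The dominant part

Let $P$ be a real polynomial in $y_{k-1},\dots,y_{k-N}$ without constant term, of degree at least $2$ and at most $d$. For each of its monomials $\prod_j y_{k-j}^{\alpha_j}$ of degree at least two, the equation $\sum_j\alpha_j\rho^{-j}=1$ has a unique root $\rho>1$. Let $\rho$ be the largest of these roots, and call $\sum_j\alpha_j\rho^{-j}$ the *weight* of a monomial.

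Every monomial of $P$ has weight at most $1$. Those of weight $1$ have degree at least two, and their sum is the *dominant part* $\hat P$. Let $r$ be the largest lag in $\hat P$. We list its arguments oldest first, so that $\partial_1\hat P\not\equiv0$, and consider

$$h_{k+r}=\hat P(h_k,\dots,h_{k+r-1}),\qquad J_k=\partial_1\hat P(h_k,\dots,h_{k+r-1}),\qquad k\ge0.\tag{3}$$

Since all monomials have weight $1$, every $t>0$ satisfies

$$\hat P\big(t^{\rho^k}v_1,\dots,t^{\rho^{k+r-1}}v_r\big)=t^{\rho^{k+r}}\hat P(v_1,\dots,v_r).\tag{4}$$

Every solution of (3), even with complex coefficients and initial values, satisfies

$$|h_k|,\ |J_k|\le C_0^{\rho^k},\tag{5}$$

where $C_0$ depends only on $\hat P$ and a bound for the initial values. Indeed, let $a\ge1$ bound the sum of the moduli of the coefficients. Since all degrees are at least two, the inequality $a|h_k|\le C_0^{\rho^k}$ propagates by induction. Enlarging $C_0$ gives the bound on $J_k$.

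### B. Regular orbits

**Definition 3.** Let $C\ge2$ and $\nu\le\infty$. A real solution of (3) is *$(C,\nu)$-regular* if $|h_k|\le C^{\rho^k}$ for all $k$, and $|h_k|,|J_k|\ge C^{-\rho^k}$ for all $k\le\nu$.

Replacing $\hat P(v)$ by $\hat P(\lambda v)/\lambda$, with real $\lambda\ne0$, only rescales the solutions. It does not affect whether a $(C,\infty)$-regular solution exists for some $C$.

**Lemma 1.** *If $\hat P$ has algebraic coefficients, or is a single monomial, then a $(C,\infty)$-regular solution exists for some $C$.*

*Proof.* A single monomial can be rescaled to have coefficient $\pm1$, so assume the coefficients are algebraic. After rescaling by an integer, they lie in the ring of integers $\mathcal O$ of a number field $\mathbb K\subset\mathbb R$. Choose a maximal ideal $\mathfrak p$ modulo which $\partial_1\hat P$ is nonzero. Let $q>2d$ be a power of $|\mathcal O/\mathfrak p|$. Over $\mathcal O/\mathfrak p$, put

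$$E(X)=X^{q^r}-\hat P(X,X^q,\dots,X^{q^{r-1}}).$$

This polynomial has degree $q^r$, and

$$E'(X)=-\partial_1\hat P(X,X^q,\dots,X^{q^{r-1}}).$$

Because $q>d$, distinct monomials of $\partial_1\hat P$ give distinct powers of $X$. Hence $E'\ne0$, and $\deg E'\le dq^{r-1}$.

A root of $E$ of multiplicity $m\ge2$ is a root of $E'$ of multiplicity at least $m/2$. The multiple roots therefore have total multiplicity at most $2dq^{r-1}<q^r$. So $E$ has a simple root $\bar\xi$ in the algebraic closure, and $\bar\xi\ne0$ because $X^2$ divides $E$.

Raising to the power $q$ is a field homomorphism that fixes the coefficients. Thus $\bar h_k=\bar\xi^{q^k}$ solves (3) modulo $\mathfrak p$, with

$$\bar h_k\ne0,\qquad \bar J_k=(-E'(\bar\xi))^{q^k}\ne0.$$

Lift the minimal polynomial of $\bar\xi$ to a monic $\mu\in\mathcal O[X]$. Subtracting a multiple of the residue characteristic, arrange that $\mu(0)<0$. Then $\mu$ has a real root $\xi$. Since $\mu$ is irreducible modulo $\mathfrak p$, it is irreducible over $\mathbb K$. Hence $\xi\mapsto\bar\xi$ defines a ring homomorphism on $\mathcal O[\xi]$.

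Solve (3) from $h_j=\xi^{q^j}$, $0\le j<r$. The real algebraic integers $h_k,J_k$ map to $\bar h_k,\bar J_k$, so they are nonzero. Apply (5) to each of the $D$ embeddings of $\mathbb K(\xi)$ in $\mathbb C$. All conjugates of $h_k$ and $J_k$ are then bounded by $C_0^{\rho^k}$, for one $C_0\ge2$. A nonzero algebraic integer has norm of modulus at least $1$, so $|h_k|,|J_k|\ge C_0^{-(D-1)\rho^k}$. □

**Lemma 2.** *If $P$ has degree two, with arbitrary real coefficients, then a $(C,\infty)$-regular solution exists for some $C$.*

*Proof.* Put $z=1/\rho$. The dominant monomials are $y_{k-i}y_{k-j}$ with $i\le j$ and $z^i+z^j=1$. We first show that there are at most two.

If $i<j$, then $z$ is an algebraic integer. If $i=j$, it is not. So a pair with $i=j$ is the only pair.

Suppose $i<j$, and put $e=\gcd(i,j)$. By a theorem of Ljunggren [12], a trinomial $X^j\pm X^i\pm1$ has at most one irreducible factor over $\mathbb Q$ that is not cyclotomic. For $X^j+X^i-1$, this factor is the minimal polynomial $f$ of $z$.

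A root $\zeta$ of modulus one is simple, and $\zeta^i,\zeta^j$ are the two primitive sixth roots of unity. Hence $\zeta^e$ is a primitive sixth root of unity. The set of such roots is invariant under conjugation and under multiplication by $e$th roots of unity. The trinomial is therefore $f$ or $f\cdot(X^{2e}-X^e+1)$.

By the triangle inequality, its roots of modulus $z$ are exactly $z$ times the $e$th roots of unity. So $e$ is the number of roots of $f$ of modulus $z$, and is determined by $\rho$. This leaves at most two trinomials.

One monomial is covered by Lemma 1. Otherwise $\hat P=am_1+bm_2$, where only $m_1$ contains the oldest variable, and it does so linearly. If $a+b=0$, rescaling gives coefficients $\pm1$, and Lemma 1 applies. If $a+b\ne0$, take $h_k\equiv1/(a+b)$, for which $J_k\equiv a/(a+b)\ne0$. □

Two dominant monomials do occur, for example in $y_{k-1}y_{k-5}-y_{k-2}y_{k-3}$.

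For general real coefficients we use the Remez inequality of Brudnyi and Ganzburg [13]. If $I\subset\mathbb R^r$ is a convex body, $Z\subset I$ has positive measure, and $\deg p\le D$, then

$$\sup_I|p|\le\big(4r|I|/|Z|\big)^{D}\sup_Z|p|.\tag{6}$$

**Lemma 3.** *For every $\hat P$ there is $b$ such that, for each finite $\nu\ge2$, a $(\nu^b,\nu)$-regular solution exists.*

*Proof.* Let $I=[-1,1]^r$ and $T(v)=(v_2,\dots,v_r,\hat P(v))$. Regard $p_k=h_kJ_k$ as a polynomial in the initial values. Then $p_0\ne0$ and $p_{k+1}=p_k\circ T$. By induction $\deg h_k\le\rho^k$, so $\deg p_k\le D\rho^k$ with $D=d\rho^r$.

The Jacobian determinant of $T$ is $\pm\partial_1\hat P\not\equiv0$, so $T(I)$ contains a cube $I_0$. Applying (6) on a cube containing $I$ and $I_0$ gives

$$\sup_I|p_{k+1}|\ge\sup_{I_0}|p_k|\ge\Lambda^{-D\rho^k}\sup_I|p_k|$$

with a fixed $\Lambda>1$. Summing the exponents yields $\sup_I|p_k|\ge c^{\rho^k}$ for some $c>0$.

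By (6) again, the subset of $I$ on which

$$|p_k|<\big(8r(\nu+1)\big)^{-D\rho^k}c^{\rho^k}$$

has measure at most $|I|/(2(\nu+1))$. Some point of $I$ therefore avoids these sets for all $k\le\nu$. Dividing by the upper bounds (5) gives the required lower bounds on both factors of $p_k$. □

### C. Shadowing under continuous perturbations

Consider

$$y_k=\hat P(y_{k-r},\dots,y_{k-1})+w_k(y_0,\dots,y_{k-1}),\qquad k\ge r.\tag{7}$$

Assume that each $w_k$ is continuous, and that there are $L_0$ and $\theta\in[0,1)$ such that, for every $s\ge1$,

$$|y_j|\le s^{\rho^j}\ \text{ for all } j<k\quad\Longrightarrow\quad|w_k|\le L_0s^{\theta\rho^k}.\tag{8}$$

**Lemma 4.** *There is $\kappa$, depending only on $\hat P,L_0,\theta$, with the following property. If (3) has a $(C,\nu)$-regular solution, then (7) has a solution with*

$$2^{\rho^k}\le|y_k|\le C^{(\kappa+2)\rho^k}\qquad\text{for all }k\le\nu.$$

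*Proof.* Let $h$ be the regular solution. For $\eta\in(0,1)$ and $t\ge1$ to be chosen, we seek

$$y_k=t^{\rho^k}(h_k+e_k),\qquad e\in\mathcal E=\prod_{k\ge0}\big[-\eta^{\rho^k},\eta^{\rho^k}\big].$$

Put

$$\Delta_k(e)=\hat P(h_k+e_k,\dots,h_{k+r-1}+e_{k+r-1})-h_{k+r}-J_ke_k.$$

By (4), equation (7) at time $k+r$ is equivalent to

$$e_k=\Gamma_k(e):=J_k^{-1}\Big(e_{k+r}-\Delta_k(e)-t^{-\rho^{k+r}}w_{k+r}(y)\Big).\tag{9}$$

Use this definition for $k\le\nu$, and put $\Gamma_k=0$ for $k>\nu$.

Let $\omega=\min(2,\rho)>1$. On $\mathcal E$, the numbers $e_k^2$ and $|e_{k+i}|$, $i\ge1$, are at most $\eta^{\omega\rho^k}$. Apply Taylor's formula in the first variable and the mean value theorem in the others. This gives

$$|\Delta_k(e)|\le a_0\,C^{d\rho^{k+r}}\eta^{\omega\rho^k},$$

with $a_0$ depending only on $\hat P$. Also $|y_j|\le(2Ct)^{\rho^j}$ for all $j$. If $t^{-(1-\theta)}\le\eta^\omega$, then (8) gives

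$$t^{-\rho^{k+r}}|w_{k+r}|\le L_0(2C)^{\rho^{k+r}}\eta^{\omega\rho^k}.$$

Since $|J_k|^{-1}\le C^{\rho^k}$, $C\ge2$ and $\rho^k\ge1$, all constants can be absorbed into a power of $C$:

$$|\Gamma_k(e)|\le\big(C^{\kappa_0}\eta^\omega\big)^{\rho^k},$$

where $\kappa_0$ depends only on $\hat P$ and $L_0$. Now choose

$$\kappa_1=\max\Big(2,\frac{\kappa_0}{\omega-1}\Big),\qquad \kappa=\max\Big(3,\frac{\kappa_1\omega}{1-\theta}\Big),\qquad \eta=C^{-\kappa_1},\qquad t=C^\kappa.$$

Then $\Gamma$ maps $\mathcal E$ into itself. The set $\mathcal E$ is convex and compact in the product topology. Each $\Gamma_k$ depends continuously on finitely many coordinates. The Schauder–Tychonoff theorem therefore gives a fixed point.

The resulting sequence satisfies (7) through time $\nu+r$. If $\nu$ is finite, continue it by (7). For $k\le\nu$ we have $|e_k|\le C^{-2\rho^k}\le|h_k|/2$, so

$$(t/2C)^{\rho^k}\le|y_k|\le(2Ct)^{\rho^k}.$$

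Since $t\ge4C$ and $2Ct\le C^{\kappa+2}$, the lemma follows. □

## IV. Admissibility Analysis

The following assumptions are used throughout this section.

**Assumption 1.** The single-input pair $(A,B)$ is controllable.

**Assumption 2.** The function $g$ is continuous, and $|g(x,u)|\le L(1+|x|+|u|^\beta)$ for some $L$ and some $\beta\in[0,1)$.

**Assumption 3.** Either $\phi=0$, or $M=0$ and $\phi$ is continuous with $|\phi|\le L$.

For example, the Euler discretization of a pendulum satisfies these assumptions, with $\phi=0$ and $g$ a multiple of $\sin x(1)$.

After a linear change of coordinates to controllable canonical form, (1) reads

$$\begin{aligned}x_{k+1}(i)&=x_k(i+1)+\phi_i(x_k),\qquad i<n,\\ x_{k+1}(n)&=a^Tx_k+u_k+g(x_k,u_k)+\phi_n(x_k).\end{aligned}\tag{10}$$

The windows of the linear system are those of the form $x_j(i)=y_{j-n+i}$. Substituting them in $S(x_{k-1},\dots,x_{k-1-M})$ gives a polynomial $P$ in $y_{k-1},\dots,y_{k-N}$, where $N=n+M$. The actor is nonlinear exactly when $\deg P\ge2$. In that case, let $\rho$, $\hat P$ and $r$ be as in Section III.

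**Lemma 5.** *Let Assumptions 1–3 hold and let the actor be nonlinear. Start the closed loop at time $r-1$ from the window $x_j(i)=y_{j-n+i}$, where $y_0,\dots,y_{r-1}$ are arbitrary and $y_j=0$ for $j<0$. Then $y_k=x_k(n)$ obeys (7), with continuous $w_k$ satisfying (8). The constants $L_0,\theta$ depend only on $A,B,S,L,\beta$.*

*Proof.* Given any numbers $y_0,\dots,y_{k-1}$, define the states up to time $k-1$ by the initial window, by $x_j(n)=y_j$, and by the first line of (10). They depend continuously on the $y_j$. Moreover, $x_j(i)-y_{j-n+i}$ is a sum of fewer than $n$ values of components of $\phi$. It is thus uniformly bounded, and it is zero if $\phi=0$. Define

$$w_k=a^Tx_{k-1}+(u_{k-1}-\hat P)+g(x_{k-1},u_{k-1})+\phi_n(x_{k-1}).$$

This function is continuous, and (7) is the second line of (10).

If $\phi=0$, then $u_{k-1}-\hat P$ consists of the monomials of $P$ that are not dominant. If $M=0$, it may also contain bounded multiples of proper divisors of monomials of $P$. All these finitely many monomials have weight at most some $\theta_0<1$.

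Under the premise of (8), we therefore have

$$|u_{k-1}-\hat P|=O(s^{\theta_0\rho^k}),\qquad |x_{k-1}|=O(s^{\rho^{k-1}}),\qquad |u_{k-1}|=O(s^{\rho^k}).$$

Assumption 2 now gives (8) with $\theta=\max(\theta_0,1/\rho,\beta)$. □

**Theorem 1.** *Let Assumptions 1–3 hold, and let the actor be nonlinear. Suppose that at least one of the following holds:*

*(a) the actor has order two;*

*(b) the entries of $A,B$ and the kernels are algebraic, for instance rational;*

*(c) the dominant part is a single monomial.*

*Then some closed-loop trajectory satisfies*

$$c_1\rho^k\le\log|x_k|\le c_2\rho^k$$

*for all large $k$, with $c_1,c_2>0$. In particular, the actor is not admissible.*

*Proof.* In case (b) the change to canonical form has algebraic entries, so $\hat P$ has algebraic coefficients. In each case, Lemma 1 or Lemma 2 provides a $(C,\infty)$-regular solution. Lemmas 4 and 5 give a closed-loop trajectory with $2^{\rho^k}\le|x_k(n)|\le C^{(\kappa+2)\rho^k}$ in canonical coordinates. The other components differ from earlier values of $x(n)$ by bounded amounts. □

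The next result needs none of the conditions (a)–(c).

**Theorem 2.** *Let Assumptions 1–3 hold, and let the actor be nonlinear, with any order and any real kernels. There is $c>0$ such that, for every sufficiently large $R$, some initial window of norm at most $R$ leads to a state with*

$$|x_k|\ge\exp\exp(R^c).$$

*Proof.* For $\nu\ge\max(2,r)$, apply Lemmas 3–5 with $C=\nu^b$. The initial window is built from $y_0,\dots,y_{r-1}$, so its norm is at most $\nu^{b'}$ for a fixed $b'$. The trajectory reaches $|y_\nu|\ge2^{\rho^\nu}$. Take $\nu=\lfloor R^{1/b'}\rfloor$ and any $c\in(0,1/b')$. □

Suppose that $Q(x)$ is bounded below by a positive multiple of $|x|^2$, and that the optimal value function $V^*$ grows polynomially. By Theorem 2, the cost of a nonlinear actor is then not bounded, over all windows, by any multiple of $V^*$. For these plants, the global bound of [1, Theorem 1] can hold over all windows only for iterates that are not nonlinear.

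The constants above are uniform in the plant nonlinearity. This also limits the region of attraction when the higher-order kernels are small.

**Corollary 1.** *Let $S_1$ be linear and $S_d$ homogeneous of degree $d\ge2$. Suppose that the hypotheses of Theorem 1 hold for $S_1+S_d$. There is $R_0$, depending only on $A,B,S_1,S_d,L,\beta$, such that for every $\varepsilon\in(0,1]$ the actor $S_1+\varepsilon S_d$ has a divergent trajectory from a window of norm at most*

$$R_0\,\varepsilon^{-1/(d-1)}.$$

*The exponent cannot be improved.*

*Proof.* Put $\lambda=\varepsilon^{-1/(d-1)}\ge1$, $x=\lambda\tilde x$ and $u=\lambda\tilde u$. The actor becomes $S_1+S_d$. The functions $g(\lambda\tilde x,\lambda\tilde u)/\lambda$ and $\phi(\lambda\tilde x)/\lambda$ satisfy Assumptions 2 and 3 with the same $L,\beta$. Lemmas 4 and 5 bound the initial window of a divergent trajectory independently of $\lambda$.

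For sharpness, take $g=0$, $\phi=0$ and a stabilizing $S_1$. The rescaled loop is then independent of $\varepsilon$, and it attracts a ball around the origin. □

**Remark 2.** Lemma 4 allows $w_k$ to depend on time and on the entire past. Theorems 1 and 2 therefore remain true if we add to the actor any continuous terms $\psi_k$ of the past states with $|\psi_k|\le L(1+\max_{j\le k}|x_j|)$. In particular, a multilayer perceptron with Lipschitz activations, or a Gaussian radial basis network, cannot repair the actor by being placed in parallel with it.

## V. Example Study

All examples are solved exactly, with $Q(x)=|x|^2$.

*1) Continuity cannot be dropped.* Let $x_k=(y_{k-1},y_k)$ and

$$y_{k+1}=u_k+g(x_k),\qquad u_k=y_k^2-2y_ky_{k-1}^2.$$

Both monomials are dominant, with $\rho=2$. First take $g=0$. The ratio $\tau_k=y_k/y_{k-1}^2$ obeys

$$\tau_{k+1}=1-2/\tau_k.$$

This Möbius map is conjugate to a rotation by an angle $\vartheta$ with $2\cos\vartheta=-3/2$. As $-3/2$ is not an algebraic integer, the rotation is irrational. The backward orbit of $\tau=0$ is therefore dense in $\mathbb R$.

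For each $\tau$ in that orbit, every state on the parabola $x(2)=\tau x(1)^2$ reaches the origin in finitely many steps. So does every state with $x(2)=0$. The set $\mathcal N$ of states that reach the origin is thus dense in the plane.

Now fix $\delta>0$ and put $g=0$ on $\mathcal N$. For $x\notin\mathcal N$ we have $x(2)\ne0$. We can therefore choose $g(x)$ with $|g(x)|\le\delta\min(1,|x|^2)$ so that the next state lies on one of the parabolas. Taking the first suitable parabola in a fixed enumeration makes $g$ a Borel function.

Every trajectory now reaches the origin in finite time. The origin is stable because $|y_{k+1}|=O(|x_k|^2)$ near it. So the actor is admissible for this discontinuous plant. By Theorem 1, it is not admissible for any continuous $g$ of linear growth, however large.

*2) Assumption 3 cannot be dropped.* Let $\psi(s)=s^2/(4+4s^2)$, and consider

$$x_{k+1}(1)=x_k(2)+\psi(x_k(1)),\qquad x_{k+1}(2)=u_k,$$

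$$u_k=\big(\tfrac14-x_k(1)+x_{k-1}(2)\big)\,x_{k-1}(1)^2.$$

Here $\phi$ is bounded and $M=1$. The actor is nonlinear, since it equals $x_{k-1}(1)^2/4$ on windows of the linear system. After one step of the true plant, however, $u_k=\psi(x_{k-1}(1))$. Hence

$$x_{k+2}(1)=\psi(x_{k+1}(1))+\psi(x_{k-1}(1)).$$

Since $|\psi(s)|\le|s|/8$, the actor is admissible. Its memory lets it read the plant's nonlinearity and saturate its own output.

*3) A single input is needed.* For $x_{k+1}=u_k\in\mathbb R^2$, the actor $u_k=(0,x_k(1)^2)$ reaches the origin in two steps and is admissible.

*4) The test system of [1].* The plant $x_{k+1}=x_k+\sin(0.1x_k^2+u_k)$ does not satisfy Assumption 2, but it can be handled directly. For any actor, put $p(s)=0.1s^2+S(s,\dots,s)$. This polynomial vanishes at $0$, so it is either identically zero or unbounded. In both cases $p(s)\in\pi\mathbb Z$ for some $s\ne0$. The constant window $(s,\dots,s)$ is then an equilibrium. No Volterra actor of any order or memory length is globally admissible for this plant, so the improvement reported in [1] is local in nature.

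## VI. Conclusion and Discussion

For the single-input plants of Assumptions 1–3, a nonlinear Volterra actor is not globally admissible if it has order two, if the data are algebraic, or if it has a single dominant monomial. Every nonlinear actor, with any real kernels, has at least doubly exponential worst-case overshoot. Policy iteration with such actors must therefore be analyzed on bounded regions, or the actor must be modified for large states. Corollary 1 limits the size of those regions.

Two questions remain open. First, for order three or more, with several dominant monomials and transcendental coefficients, we have proved only the overshoot bound and not divergence. By Lemma 4, an infinite regular orbit would close this gap. Second, Assumption 2 excludes a general state-dependent input gain, even one bounded above and below. Such a gain changes the dominant part itself, and the shadowing argument does not cover it.
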